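# Convergent Proximal Methods with Metric-Free Rates for Gradient-Driven Denoisers in Compressed Sensing MRI Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gradient-driven denoisers turn compressed sensing (CS) MRI reconstruction into a nonconvex composite minimization problem. Suppose that the regularizer has an $L$-Lipschitz gradient and that a proximal Polyak–Łojasiewicz inequality holds with constant $\nu$. The complex quasi-Newton proximal method of Hong et al. then converges linearly, with an iteration bound that grows at least linearly in $L/\nu$. This paper replaces $L/\nu$ by a metric-free condition number $\kappa$. This number is at most the one obtained by choosing the best metric anew at every image, and it can be arbitrarily smaller than the condition number in every fixed metric. We prove two results, which allow any closed convex constraint and require neither convexity nor a Hessian. First, a proximal method with a learned curvature model attains a linear rate arbitrarily close to $1-1/\kappa$, apart from an explicitly bounded number of iterations. Second, a randomized first-order method converges linearly, with work polynomial in the image size and $\kappa$ and only polylogarithmic in the Euclidean conditioning.

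**Index Terms**—CS MRI, gradient-driven denoiser, variable metric, convergence, Polyak–Łojasiewicz inequality, affine invariance.

## I. Introduction

Magnetic resonance imaging (MRI) collects Fourier samples of an image, and the scan time grows with the number of samples. Compressed sensing (CS) MRI [1] shortens the scan by undersampling and compensates with a prior. The image is estimated from

$$\min_{x\in\mathcal C}\ F(x)\equiv \underbrace{\tfrac12\|Ax-y\|^2}_{h(x)}+f(x), \tag{1}$$

where $A$ is the forward model, $y$ holds the k-space data, $\mathcal C\subseteq\mathbb C^N$ is nonempty, closed and convex, and $f$ is the regularizer. We assume that the optimal value $F^*$ is finite.

### A. Inverse Problems with Gradient-Driven Denoisers

Cohen et al. [2] and Hurault et al. [3] train a scalar-valued network $f$ so that $x-\nabla f(x)$ removes noise. The resulting cost is explicit but nonconvex. Hong et al. [4] minimize it with a complex quasi-Newton proximal method (CQNPM), whose metrics satisfy $\underline\eta I\preceq B_k\preceq\overline\eta I$.

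Their main theorem assumes that $\nabla f$ is $L$-Lipschitz and that the stepsizes obey $\alpha_k\le\underline\eta/L$. It gives an $O(1/K)$ bound on the smallest squared step. Under the proximal Polyak–Łojasiewicz (PL) inequality [5] with constant $\nu$, it also gives an $O(1/K)$ bound for a random iterate and

$$F(x_{K+1})-F^*\le\Big(1-\frac{\nu\alpha_{\min}}{\overline\eta}\Big)^K\big(F(x_1)-F^*\big). \tag{2}$$

The factor in (2) is never better than $1-\nu/L$, so this theory shows no benefit from varying the metric.

### B. Convergence Rates of Variable Metric Methods

Hong et al. [6] and vom Dahl et al. [7] later obtained rates under the Kurdyka–Łojasiewicz inequality, again in terms of Euclidean constants. Among dimension-free bounds that depend only on $L$ and $\nu$, linear dependence on $L/\nu$ is optimal [8].

Faster rates are known when the Hessian is Lipschitz. Wang et al. [9] proved superlinear rates for a proximal SR1 method, with an onset polynomial in the smoothness and PL constants. Mokhtari and Patitucci [10] obtained improved gradient complexities for unconstrained problems.

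The work closest to ours aims to match the best *fixed* preconditioner. It includes multidimensional backtracking [11], online scaling [12], and the extension of online scaling to operator splitting [13]. Global BFGS bounds that are affine invariant [14] or use the PL inequality [15] require convexity. For the nonconvex problem (1), we know of no earlier method that competes with a metric chosen separately at each image. We also know of no bound under the assumptions of [4] in which the Euclidean conditioning enters only through logarithms.

### C. Contributions and Roadmap

We keep the two assumptions of [4], change the algorithm, and obtain the following.

- We introduce a metric-free condition number $\kappa\le L/\nu$. It can stay bounded while the condition number in every fixed norm tends to infinity.
- For any $\sigma>1$, we attain the rate $1-1/(\sigma\kappa)$ in all but a bounded number of iterations. For $\sigma=6N$, that number is $N^2$ up to a logarithmic factor. We also give metric-free versions of the other two bounds of [4].
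- The first method may have nonconvex subproblems. We therefore give a second method that solves no subproblem and whose work is polynomial in $N$, $\kappa$ and the logarithm of the Euclidean conditioning.

Section II presents the methods and Section III states the convergence results. Section IV compares the condition numbers on an example. The appendices contain the proofs.

## II. Proposed Methods

This section first defines the curvature that both methods exploit and then describes each method.

We identify $\mathbb C^N$ with $\mathbb R^n$, where $n=2N$, through $\langle u,v\rangle=\Re(u^{\mathrm H}v)$. Metrics and Hessians are real symmetric $n\times n$ matrices, which include the Hermitian ones. We write $\|u\|_W^2=\langle Wu,u\rangle$.

Fix $\lambda\in(0,L]$. This parameter is a lower bound on the metrics of interest, and it will enter our iteration counts only through logarithms. Define the *directional curvature*

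$$\omega(s)\triangleq\max\Big\{\lambda\|s\|^2,\ \sup_{z\in\mathbb C^N,\ t>0}\frac{|\langle\nabla f(z+ts)-\nabla f(z),s\rangle|}{t}\Big\}. \tag{3}$$

It is related to the Frank–Wolfe curvature constant [16] and to directional smoothness [17].

A *model* is a lower semicontinuous function $m$ with $m(ts)=t^2m(s)$ for real $t$ and $m(s)\ge\lambda\|s\|^2$. In particular, $\omega$ is a model and $\omega\le L\|\cdot\|^2$. For $x\in\mathcal C$, set

$$\mathcal D(x,m)\triangleq-2\min_{x+s\in\mathcal C}\Big\{\langle\nabla f(x),s\rangle+\tfrac12m(s)+h(x+s)-h(x)\Big\}. \tag{4}$$

For $m=\|\cdot\|_W^2$, the minimization is the weighted proximal step of [4].

### A. Learning a Curvature Model

Let $R(x,s)\triangleq2\big(f(x+s)-f(x)-\langle\nabla f(x),s\rangle\big)$ and fix a tolerance $\zeta\in(0,1]$. A symmetric matrix $H$ is a *witness* for $(x,s)$ if

$$|\langle Hu,u\rangle|\le(1+\zeta)\,\omega(u)\ \ \forall u,\qquad \langle Hs,s\rangle\ge R(x,s)-\zeta\lambda\|s\|^2. \tag{5}$$

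Lemma 2 computes witnesses without knowledge of $\omega$. Algorithm 1 stores one whenever its model underestimates the curvature. Unlike the Hessian estimates of CQNPM, witnesses may be indefinite.

> **Algorithm 1: Curvature Model Proximal Method**
>
> **Initialization:** $x_1\in\mathcal C$, $\rho>1$, $\zeta\in(0,1]$, $\mathcal H=\emptyset$.
>
> **Iteration:** for $k=1,2,\dots$
> 1. Set $m_k(s)=\max\{\lambda\|s\|^2,\max_{H\in\mathcal H}|\langle Hs,s\rangle|\}$ and $\hat m_k=\min\{(\rho+\zeta)m_k,\ L\|\cdot\|^2\}$.
> 2. Let $s_k$ attain $\mathcal D(x_k,\hat m_k)$.
> 3. If $R(x_k,s_k)\le\hat m_k(s_k)$, *accept*: set $x_{k+1}=x_k+s_k$.
> 4. Otherwise *reject*: add a witness for $(x_k,s_k)$ to $\mathcal H$, and set $x_{k+1}=x_k+s$, where $s$ attains $\mathcal D(x_k,L\|\cdot\|^2)$.

Step 2 needs no further evaluation of $f$, but it is in general a nonconvex problem.

### B. A Method with Polynomial Work

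After restricting to the affine hull, we may assume that $\mathcal C$ has an interior. Let $\Phi$ be a $\vartheta$-self-concordant barrier for $\mathcal C$ with $\vartheta\ge1$, taken constant along any lines in $\mathcal C$. One with $\vartheta\le n$ always exists [18].

For the constraint $\|x\|_\infty\le1$ used in [4], take $\Phi(x)=-\sum_i\ln(1-|x_i|^2)$ and $\vartheta=N$. Without constraints, take $\Phi=0$ and $\vartheta=1$.

Write $\|u\|_x=\|u\|_{\nabla^2\Phi(x)}$. We use three standard facts [19, Ch. 5], valid for $x,z\in\operatorname{int}\mathcal C$, $w\in\mathcal C$ and all $u$.

- **(B1)** If $a=\|u\|_x<1$, then $x+u\in\operatorname{int}\mathcal C$ and $(1-a)\|\cdot\|_x\le\|\cdot\|_{x+u}\le(1-a)^{-1}\|\cdot\|_x$.
- **(B2)** $\langle\nabla\Phi(z)-\nabla\Phi(x),z-x\rangle\ge\|z-x\|_x^2/(1+\|z-x\|_x)$.
- **(B3)** $|\langle\nabla\Phi(x),u\rangle|\le\sqrt\vartheta\,\|u\|_x$ and $\langle\nabla\Phi(x),w-x\rangle\le\vartheta$.

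Algorithm 2 keeps a lower bound $\ell_k$ on $F^*$ and reduces Karmarkar's potential [20], as Ye [21] did for nonconvex quadratic programs. Given $q>0$, iteration $k$ uses $\delta_k=F(x_k)-\ell_k$, $\mu=\delta_k/q$, and

$$\begin{gathered}Q=\nabla^2\Phi(x_k)+\frac\lambda\mu I,\qquad E(z)=\frac{F(z)-F(x_k)}{\mu}+\Phi(z)-\Phi(x_k),\\ V(z)=E(z)+\tfrac12\|z-x_k\|_Q^2.\end{gathered} \tag{6}$$

> **Algorithm 2: Randomized Potential Reduction Method**
>
> **Initialization:** $x_1\in\operatorname{int}\mathcal C$, $\ell_1<F^*$, $q>0$, an integer $P$.
>
> **Iteration:** for $k=1,2,\dots$, as long as $\delta_k>0$
> 1. Run Algorithm 3.
> 2. If it returns $z$, set $x_{k+1}=z$ and $\ell_{k+1}=\ell_k$.
> 3. If it fails, set $x_{k+1}=x_k$ and $\ell_{k+1}=\ell_k+\delta_k/2$.

Algorithm 3 is a Metropolis walk whose proposal metric receives rank-one updates. Metrics built from gradient outer products also appear in adaptive sampling [22].

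> **Algorithm 3: Rank-One Adaptive Walk**
>
> **Initialization:** $T=P^{-3}$, $B=Q/T^2$, $K_0=\lceil q^2P^{12}\rceil$.
>
> Perform at most $P^2$ walks. Each walk starts at $z=x_k$ and repeats the following for $t=0,\dots,K_0$.
> 1. Draw $z'$ uniformly from $\{z':\|z'-z\|_B\le1\}$.
> 2. If $|V(z')-V(z)|>T$, make a *cut*:
>    - Write $\{z,z'\}=\{w,w+d\}$ with $V(w)<V(w+d)$, and let $\phi(a)=V(w+ad)-V(w)-aT$.
>    - Bisect $[a,b]=[0,1]$ a total of $P$ times, keeping $\phi(a)\le0<\phi(b)$.
>    - With $g=\nabla V(w+ad)$, set $B\leftarrow B+4gg^{\mathsf T}/T^2$ and start the next walk.
> 3. Otherwise set $z\leftarrow z'$ with probability $\min\{1,e^{(V(z)-V(z'))/T}\}$, or with probability one if $t=0$.
> 4. If $E(z)\le-1/64$, **return** $z$. Otherwise, if $V(z)>1/64$, **fail**.
>
> Also **fail** if a walk uses up its steps or all $P^2$ walks are cut.

## III. Convergence Analysis

We state two assumptions and five lemmas, followed by the two main theorems.

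**Assumption 1 ($L$-smooth regularizer).** For all $x,z\in\mathbb C^N$, $\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|$.

**Assumption 2 (Metric-free proximal PL inequality).** There is $\kappa\ge1$ such that

$$\mathcal D(x,\omega)\ge\frac2\kappa\big(F(x)-F^*\big),\qquad\forall x\in\mathcal C. \tag{7}$$

Assumption 1 is in force throughout.

**Lemma 1 (Comparison of models).** *If $m\le\sigma m'$ with $\sigma\ge1$, then $\mathcal D(x,m)\ge\mathcal D(x,m')/\sigma$. If $s$ attains $\mathcal D(x,m)$, then $m(s)\le\mathcal D(x,m)$.*

Call $W\succeq\lambda I$ *admissible* if $\|\nabla f(x)-\nabla f(z)\|_{W^{-1}}\le\|x-z\|_W$ for all $x,z$. Such a metric satisfies $\omega\le\|\cdot\|_W^2$, so

$$\mathcal D(x,\omega)\ge\sup_{W\text{ admissible}}\mathcal D(x,\|\cdot\|_W^2)\quad\text{for every }x\in\mathcal C. \tag{8}$$

Thus (7) holds as soon as each image has *some* admissible metric in which the PL inequality holds at that image with constant $\kappa$.

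The PL assumption of [4], with parameter $\alpha$, reads $\mathcal D(x,\alpha^{-1}\|\cdot\|^2)\ge2\nu\alpha(F(x)-F^*)$. By Lemma 1, it implies (7) for any $\kappa\ge\max\{L,1/\alpha\}/\nu$. For the standard choice $\alpha=1/L$, this threshold is $L/\nu$.

**Lemma 2 (Computing a witness).** *Let $s\ne0$ and $\beta\in(0,1)$.*

*(a) One batch of $O\big(N^2L^2/(\zeta^2\lambda^2\beta)\big)$ gradients of $f$ yields a witness with probability at least $1-\beta$.*

*(b) If $f$ also has an $L_2$-Lipschitz Hessian, then $O\big(N+\log(2+L_2\|s\|/(\zeta\lambda))\big)$ evaluations of $f$ and $\nabla f$ yield a witness deterministically.*

**Lemma 3 (Few rejections).** *Let $d_j=\binom{n+2j-1}{2j}$, and let $j\ge1$ be an integer with $\rho^{2j}\ge6d_j$. Then Algorithm 1 rejects at most*

$$M\triangleq2j\,d_j\log_2\big(2\sqrt n\,L/\lambda\big) \tag{9}$$

*times. Such a $j$ exists for every $\rho>1$, and $j=1$ works for $\rho=5N$.*

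The next two lemmas concern iteration $k$ of Algorithm 2. Let $\bar L=L+\|A\|^2$ and choose

$$q=20\kappa\vartheta,\qquad P\ge\max\{300,\ 20N,\ \log_2(q\bar L/\lambda)\}. \tag{10}$$

Define

$$\begin{gathered}\bar\omega(u)=\omega(u)+\|Au\|^2,\qquad p(u)=\sqrt{\bar\omega(u)/\mu}+\|u\|_{x_k},\\ \mathcal R_a=\{z:\|z-x_k\|_Q\le a\},\qquad\Omega=\{z\in\operatorname{int}\mathcal C:\ E(z)>-\tfrac1{64},\ V(z)\le\tfrac1{64}\}.\end{gathered}$$

These definitions and (6) give

$$\Omega\subseteq\mathcal R_{1/4},\qquad\|u\|_Q\le p(u)\le2\sqrt{\bar L/\lambda}\,\|u\|_Q. \tag{11}$$

**Lemma 4 (Local geometry).** *Suppose that Assumption 2 holds, $\ell_k<F^*$, and $F(x_k)-F^*\ge\delta_k/2$.*

*(a) Within $\mathcal R_{1/2}$, the function $t\mapsto V(z+tu)$ has a $5p(u)^2$-Lipschitz derivative.*

*(b) If $z\in\mathcal R_{1/3}$ and $V(z)\le1$, then $|\langle\nabla V(z),u\rangle|\le7q\,p(u)$ for all $u$.*

*(c) For each $z\in\Omega$ there is $s\ne0$ with $\langle\nabla V(z),s\rangle\le-p(s)/2$.*

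**Lemma 5 (Success of the walk).** *Under (10) and the hypotheses of Lemma 4, Algorithm 3 fails with probability at most $e^{-P}$.*

Appendices A–E prove these lemmas. Lemma 3 combines the determinant argument used for rounding polytopes [23] with Barvinok's tensor powers [24].

Lemma 5 adapts the idea of Zhang et al. [25], who bound hitting times by transporting mass along a descent field; see also [26]. It also uses the overlap argument for ball walks [27]. The new point is that the cuts cannot lengthen any direction of small curvature by much, although these directions are unknown and need not form a convex set.

**Theorem 1 (Metric-free rates).** *Run Algorithm 1 with witnesses satisfying (5). Let $\sigma=(1+\zeta)(\rho+\zeta)$, $\Delta=F(x_1)-F^*$, and $K>M$.*

- *Under Assumption 1, every iteration lowers $F$ by at least $\frac12\mathcal D(x_k,L\|\cdot\|^2)$, and*
$$\min_{k\le K}\mathcal D(x_k,\omega)\le\frac{2\sigma\Delta}{K-M}.$$
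- *Under Assumptions 1 and 2,*
$$F(x_{K+1})-F^*\le\Big(1-\frac1{\sigma\kappa}\Big)^{K-M}\Delta.$$
- *Under Assumptions 1 and 2, for $k$ uniform on $\{1,\dots,K\}$,*
$$\mathbb E\big[F(x_k)-F^*\big]\le\frac{(\sigma\kappa+M)\Delta}{K}.$$

**Theorem 2 (Polynomial work).** *Let Assumptions 1 and 2 hold, and let $\mathcal C$ contain the ball of radius $r\in(0,\infty]$ about $x_1$. Run Algorithm 2 with the parameters (10). Each iteration uses at most $2q^2P^{14}$ evaluations of $f$ or $\nabla f$. With probability at least $1-Ke^{-P}$,*

$$F(x_{K+1})-F^*\le\Big(1+43\sqrt{\frac{q\delta_1}{\lambda r^2}}\Big)\,\delta_1\,e^{-K/(64q)}.$$

The proofs are in Appendices F and G.

The stepsize rule of [4] forces $B_k/\alpha_k\succeq LI$. The decrease in the first part of Theorem 1 is therefore at least the decrease on which (2) rests, from the first iteration onward. The second part replaces $\overline\eta/(\nu\alpha_{\min})$ by $\sigma\kappa$, where $\sigma$ can be arbitrarily close to one. Algorithm 1 does not need to know $\kappa$.

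Taking $\sigma$ near one makes $M$ exponential in $N$. The choice $\rho=5N$, $\zeta=0.1$ gives instead

$$\sigma\le6N,\qquad M\le6N^2\log_2\big(3\sqrt N\,L/\lambda\big).$$

By Lemma 2(a) with failure probability $\beta/(M+1)$, all witnesses are valid with probability at least $1-\beta$. Their total cost is bounded independently of $K$.

If the Hessian is Lipschitz, Lemma 2(b) applies, and Lemma 1 gives $\|s_k\|^2\le2L\Delta/\lambda^2$. Accuracy $\epsilon$ then takes $O(N\kappa\log(\Delta/\epsilon))+\tilde O(N^3)$ evaluations, deterministically. Here $\tilde O$ hides logarithms, and $L$, $L_2$ and $\lambda$ appear only inside them.

Theorem 2 gives polylogarithmic dependence on the Euclidean constants with no Hessian and no subproblem. Each halving of its error bound costs $O(\kappa^3\vartheta^3P^{14})$ evaluations. Each evaluation is accompanied by one call to the barrier and polynomially many real arithmetic operations.

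Two features of these bounds cannot be removed.

- The order $1/K$ in the first part of Theorem 1 is optimal even in fixed dimension. Randomized first-order methods need $\Omega(\epsilon^{-2})$ queries to reach gradient norm $\epsilon$ in every real dimension $n\ge7$ [28].
- A bound that is polylogarithmic in $L/\lambda$ must grow polynomially with $N$. Quadratics with Hessian at least $\lambda I$ have $\kappa=1$, yet minimizing them takes $\Omega(N)$ gradients already for condition numbers polynomial in $N$ [29].

## IV. An Example

This section shows that $\kappa$ can be arbitrarily smaller than the condition number in every fixed metric. Let $N=1$, $x=a+\mathrm ib$, $h=0$, $L\ge\lambda=1$, and

$$f(x)=Lab+a+b,\qquad\mathcal C=\{0\le a,b\le1\}.$$

Then $F^*=0$ and $\omega(s)=\max\{\|s\|^2,2L|s_as_b|\}$.

If $a\ge b$, the step $s=(-a,0)$ shows that

$$\tfrac12\mathcal D(x,\omega)\ge Lab+a-\tfrac12a^2\ge F(x)/4.$$

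The case $b\ge a$ is symmetric, so (7) holds with $\kappa=4$.

Now let $\|\cdot\|_\circ$ be any norm for which the descent lemma $R(x,s)\le\|s\|_\circ^2$ holds. Suppose that (7) holds with $\|\cdot\|_\circ^2$ and $\kappa_\circ$ in place of $\omega$ and $\kappa$. At $x=(1,0)$, some step $s=(-t,t')$ with $t,t'\ge0$ must satisfy

$$t-(L+1)t'-\tfrac12\|s\|_\circ^2\ge1/\kappa_\circ.$$

Hence $u=s/t$ has the form $(-1,c)$ with $0\le c\le\frac12$, and $\|u\|_\circ^2\le2/t\le2\kappa_\circ$. At $x=(0,1)$ we likewise obtain $u'=(c',-1)$ with the same bounds. Therefore

$$L/2\le2L(1-c)(1-c')=R(x,u+u')\le\|u+u'\|_\circ^2\le8\kappa_\circ.$$

Every fixed norm thus has condition number at least $L/16$. In contrast, Theorem 1 with $\rho=5$ gives accuracy $\epsilon$ in $O(1+\log L+\log(\Delta/\epsilon))$ iterations.

## V. Conclusion and Future Work

Under the assumptions used for CQNPM, the rate at which (1) can be solved is governed by a condition number that refers to no fixed metric. One method approaches the corresponding linear rate. A second achieves polynomial work with polylogarithmic dependence on the Euclidean conditioning. Several limitations remain.

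- **A single method with both guarantees.** Algorithm 1 is linear in $\kappa$, but its subproblem can be nonconvex. Under Assumption 1 alone, its witnesses also cost a polynomial in $L/\lambda$. Algorithm 2 avoids both drawbacks, but it is cubic in $\kappa$ and needs an upper bound on it.
- **Dependence on the image size.** We have not optimized the exponents in Theorem 2. We do not know whether $\sigma=o(N)$ is possible with polynomially many rejections.
- **Practical reconstruction.** These are complexity results for new algorithms. We have run no experiments and claim no speedup over CQNPM at clinical image sizes.

## Appendix A: Proof of Lemma 1

Let $s$ attain $\mathcal D(x,m')$ and put $a=\langle\nabla f(x),s\rangle+h(x+s)-h(x)$. For $t\in[0,1]$, the step $ts$ is feasible. By convexity of $h$, its objective value in (4) with the model $m$ is at most $ta+t^2m(s)/2$. Choosing $t=1/\sigma$ proves the first claim.

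Now take $m=m'$. The bound is tight at $t=1$, where the objective is minimal, so $a+m(s)\le0$. Hence $\mathcal D(x,m)=-2a-m(s)\ge m(s)$. ∎

## Appendix B: Proof of Lemma 2

It suffices to approximate, within $\zeta\lambda/2$ in Frobenius norm, a symmetric matrix $\bar H$ with

$$|\langle\bar Hu,u\rangle|\le\omega(u)\ \ \forall u,\qquad\langle\bar Hs,s\rangle\ge R(x,s)-\tfrac12\zeta\lambda\|s\|^2. \tag{12}$$

The symmetric part of such an approximation satisfies (5), because $\omega\ge\lambda\|\cdot\|^2$.

(a) Let $\xi$ be standard Gaussian in $\mathbb R^n$, let $b=\zeta\lambda\|s\|/(8L\sqrt n)$, and put $f_b(z)=\mathbb Ef(z+b\xi)$. Then $\|\nabla f_b-\nabla f\|\le Lb\sqrt n$. Averaging (3) gives $|\langle\nabla^2f_b(z)u,u\rangle|\le\omega(u)$. Set

$$\bar H=\int_0^12(1-t)\nabla^2f_b(x+ts)\,dt.$$

This matrix satisfies (12), since

$$\langle\bar Hs,s\rangle=2\int_0^1\langle\nabla f_b(x+ts)-\nabla f_b(x),s\rangle\,dt\ge R(x,s)-4Lb\sqrt n\,\|s\|.$$

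Draw $t$ with density $2(1-t)$, independently of $\xi$. By Gaussian integration by parts, the matrix

$$b^{-1}\big(\nabla f(x+ts+b\xi)-\nabla f(x+ts)\big)\xi^{\mathsf T}$$

has mean $\bar H$. Its squared Frobenius norm has mean at most $L^2n(n+2)$. By Chebyshev's inequality, an average of $\lceil4n(n+2)L^2/(\zeta^2\lambda^2\beta)\rceil$ samples suffices.

(b) Let $\phi(t)=f(x+ts)$. For $I=[a,b]$, both

$$\gamma_1(I)=\frac{\phi'(b)-\phi'(a)}{b-a},\qquad\gamma_2(I)=\frac{2\big(\phi(b)-\phi(a)-(b-a)\phi'(a)\big)}{(b-a)^2}$$

are weighted averages of $\phi''$ over $I$. If $I_-$ and $I_+$ are the left and right halves of $I$, then

$$\gamma_1(I)=\tfrac12\gamma_1(I_-)+\tfrac12\gamma_1(I_+),\qquad\gamma_2(I)=\tfrac14\gamma_2(I_-)+\tfrac14\gamma_2(I_+)+\tfrac12\gamma_1(I_-).$$

We have $\gamma_2([0,1])=R(x,s)$. With one evaluation per step, we can therefore halve the interval while keeping $\max\{\gamma_1,\gamma_2\}\ge R(x,s)$.

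Once the length is at most $\zeta\lambda/(2L_2\|s\|)$, the matrix $\bar H=\nabla^2f(x+as)$ satisfies (12). Forward differences with increment $\zeta\lambda/(L_2\sqrt n)$ approximate it as required, using $n+1$ gradients. ∎

## Appendix C: Proof of Lemma 3

We always have $R(x,s)\le L\|s\|^2$. A rejection therefore implies $s_k\ne0$ and $R(x_k,s_k)>(\rho+\zeta)m_k(s_k)$.

Let $H_i$ be the $i$th witness, and let $v_i$ be the corresponding rejected step, normalized to unit length. By (5), $\|H_i\|_{\mathrm F}\le2\sqrt nL$ and

$$\langle H_iv_i,v_i\rangle\ge\rho\max\Big\{\lambda,\ \max_{l<i}|\langle H_lv_i,v_i\rangle|\Big\}.$$

The symmetric tensors of order $2j$ over $\mathbb R^n$ form a Euclidean space of dimension $d=d_j$. Let $a_i$ be the orthogonal projection of $(H_i/\lambda)^{\otimes j}$ onto this space, and let $b_i=v_i^{\otimes2j}$. Then $\|b_i\|=1$, $\|a_i\|\le\Xi\triangleq(2\sqrt nL/\lambda)^j$, and $\langle a_l,b_i\rangle=(\langle H_lv_i,v_i\rangle/\lambda)^j$. Hence

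$$\langle a_i,b_i\rangle^2\ge6d\max\Big\{1,\ \max_{l<i}\langle a_l,b_i\rangle^2\Big\}. \tag{13}$$

Define $G_0=I$ and $G_i=(1-\frac1{2d})G_{i-1}+\frac1{2d}a_ia_i^{\mathsf T}$. The matrix $G_{i-1}$ is a convex combination of $I$ and the $a_la_l^{\mathsf T}$ with $l<i$. Thus $\|b_i\|_{G_{i-1}}^2$ is at most the maximum in (13), and the Cauchy–Schwarz inequality gives $\|a_i\|^2_{G_{i-1}^{-1}}\ge6d$. It follows that

$$\frac{\det G_i}{\det G_{i-1}}=\Big(1-\frac1{2d}\Big)^d\Big(1+\frac{\|a_i\|^2_{G_{i-1}^{-1}}}{2d-1}\Big)\ge2.$$

Since $G_i\preceq\Xi^2I$, we get $2^i\le\Xi^{2d}$, that is, $i\le M$.

For fixed $n$, $d_j$ is polynomial in $j$, so a suitable $j$ exists for every $\rho>1$. Finally, $d_1=N(2N+1)\le3N^2$, so $j=1$ works for $\rho=5N$. ∎

## Appendix D: Proof of Lemma 4

(a) By (B1), $\mathcal R_{1/2}\subset\operatorname{int}\mathcal C$ and $\|u\|_z\le2\|u\|_{x_k}$ for $z\in\mathcal R_{1/2}$. The Lipschitz constant is therefore at most

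$$\bar\omega(u)/\mu+4\|u\|_{x_k}^2+\|u\|_Q^2\le5p(u)^2.$$

(b) On $\mathcal R_{1/2}$ we have $F>\ell_k$. Convexity of $\Phi$ and (B3) then give $V\ge-q-\sqrt\vartheta/2$ there.

Let $p(u)=1$. By (11), $z\pm u/6\in\mathcal R_{1/2}$, so (a) yields

$$-q-\tfrac12\sqrt\vartheta\le V(z\pm u/6)\le1\pm\tfrac16\langle\nabla V(z),u\rangle+\tfrac5{72}.$$

Since $q\ge20\vartheta\ge20$, this gives $|\langle\nabla V(z),u\rangle|\le7q$.

(c) Let $z\in\Omega$. By (11) and (B1), $\|z-x_k\|_z\le1/3$. Convexity and (B3) give $\Phi(z)-\Phi(x_k)\le\sqrt\vartheta/3$. Consequently,

$$\frac{F(z)-F^*}\mu\ge\frac q2-\frac1{64}-\frac{\sqrt\vartheta}3\ge\frac q4=5\kappa\vartheta.$$

Let $s$ attain $\mathcal D(z,\omega)$. Because $h$ is quadratic, (7) gives

$$\langle\nabla F(z),s\rangle+\tfrac12\bar\omega(s)=-\tfrac12\mathcal D(z,\omega)\le-5\vartheta\mu. \tag{14}$$

In particular, $s\ne0$.

The midpoint $z+s/2$ is interior, and (B3) gives $\langle\nabla\Phi(z+s/2),s\rangle\le2\vartheta$. By (B2) and the inequality $a^2/(1+a)\ge a-1$,

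$$\langle\nabla\Phi(z),s\rangle\le2\vartheta+2-\|s\|_z. \tag{15}$$

Combining (14), (15) and $\|s\|_z\ge\frac34\|s\|_{x_k}$, we obtain

$$\langle\nabla E(z),s\rangle\le-1-\frac{\bar\omega(s)}{2\mu}-\frac34\|s\|_{x_k}\le-\frac34p(s).$$

The quadratic term of $V$ adds at most $\frac14\|s\|_Q\le\frac14p(s)$. ∎

## Appendix E: Proof of Lemma 5

Every proposal is made from a point of $\Omega$. Since $B\succeq Q/T^2$, all evaluated points lie in $\mathcal R_{1/3}$. Note also that $n\le P/10$.

*Step 1: there are fewer than $P^2$ cuts.* In a cut, $\|d\|_B\le1$, so $\|d\|_Q\le T$. By Lemma 4(a) and (11), $\phi'$ is Lipschitz with constant $20(\bar L/\lambda)T^2$.

The final interval has length $2^{-P}\le\lambda/\bar L$ and contains a point where $\phi'>0$. Thus $\phi'(a)\ge-20T^2\ge-T/2$, which means $\langle g,d\rangle\ge T/2$. It follows that $\|g\|_{B^{-1}}\ge T/2$, so the cut at least doubles $\det B$.

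Also $V(w+ad)\le V(w)+T\le1$, so Lemma 4(b) applies to $g$. After $i\le P^2$ cuts,

$$T^2\|u\|_B^2\le(1+196q^2P^2)\,p(u)^2\le(15qP)^2p(u)^2\qquad\forall u. \tag{16}$$

With (11), this gives $2^i\le(900q^2P^2\bar L/\lambda)^n$. By (10), $i<P^2$.

It remains to bound the failure probability of one walk, for a fixed $B$ satisfying (16).

*Step 2: the Dirichlet form.* Let $\pi=e^{-V/T}$, and let $v$ be the volume of the unit $B$-ball. Consider pairs $z,z'\in\mathcal R_{1/2}$ with $\|z-z'\|_B\le1$. Call a pair *rough* if $|V(z)-V(z')|>T$ and *calm* otherwise.

Let $\mathcal K$ be the transition operator for the steps $t\ge1$, where the walk is killed at a cut or on leaving $\Omega$. By detailed balance, $\mathcal K$ is self-adjoint on $L^2(\Omega,\pi)$. For $\varphi\ge0$, extended by zero outside $\Omega$,

$$\mathcal E\triangleq\|\varphi\|_\pi^2-\langle\varphi,\mathcal K\varphi\rangle_\pi=\frac1v\iint_{\rm rough}\pi(z)\varphi(z)^2+\frac1{2v}\iint_{\rm calm}\min\{\pi(z),\pi(z')\}\big(\varphi(z)-\varphi(z')\big)^2.$$

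Put $J(z,z')=\varphi(z)$ on rough pairs and $J(z,z')=|\varphi(z)-\varphi(z')|$ on calm pairs. In both cases $J(z,z')\ge(\varphi(z)-\varphi(z'))_+$. Calm pairs satisfy $\pi(z)\le e\,\pi(z')$, so

$$\mathcal I\triangleq\frac1v\iint\pi(z)J(z,z')^2\le2e\,\mathcal E. \tag{17}$$

*Step 3: transport maps.* The set $\mathcal U=\{u:p(u)\le1\}$ is compact and contains a ball. Choose $u_1,\dots,u_n\in\mathcal U$ maximizing $|\det(u_1,\dots,u_n)|$. By Cramer's rule, every element of $\mathcal U$ has coefficients in $[-1,1]$ in this basis. Lemma 4(c) therefore gives

$$\max_i|\langle\nabla V(z),u_i\rangle|\ge\gamma\triangleq\frac1{2n},\qquad z\in\Omega. \tag{18}$$

Let $c_i(z)$ be $\langle\nabla V(z),u_i\rangle$ clipped to $[-\gamma,\gamma]$. On $\mathcal R_{1/4}$, define

$$S_i(z)=z-\tau c_i(z)u_i,\qquad\tau=\frac T{15qP}.$$

By (16) and Lemma 4(a),

$$\|S_i(z)-z\|_B\le\frac1{2n},\qquad V(S_i(z))\le V(z)-\frac\tau2c_i(z)^2. \tag{19}$$

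On each line parallel to $u_i$, the map $S_i$ is increasing with slope at least $1-5\tau$. Fubini's theorem gives

$$(1-5\tau)\int_\Omega G(S_i(z))\,dz\le\int G(z)\,dz\quad\text{for measurable }G\ge0. \tag{20}$$

Set $w_i=(1-5\tau)\exp(\tau c_i^2/(2T))$ and

$$\eta=\frac{\tau\gamma^2}{2T}=\frac1{120qPn^2}.$$

Then $w_i\le2$, and $P\ge10n$ gives $10\tau\le\eta/(2n)$. Using (18) for the first inequality below, and (19) and (20) for the second, we obtain

$$\frac1n\sum_iw_i\ge1+\frac\eta{2n}\ \text{ on }\Omega,\qquad\int_\Omega w_i\,\pi\,(\varphi\circ S_i)^2\le\|\varphi\|_\pi^2. \tag{21}$$

*Step 4: contraction of $\mathcal K$.* Fix $z\in\Omega$. The $B$-ball of radius $1-\frac1{2n}$ about $z$ has volume at least $v/2$. By (19), each $z'$ in it is within unit $B$-distance of both $z$ and $S_i(z)$. For such $z'$,

$$\pi(z)\big(\varphi(z)-\varphi(S_i(z))\big)_+^2\le2\pi(z)J(z,z')^2+2e\,\pi(z')J(z',S_i(z))^2.$$

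Indeed, if $(z,z')$ is rough, the first term suffices. If it is calm, use the triangle inequality and $\pi(z)\le e\,\pi(z')$.

Integrate over $z'$ and $z$, and use (20) with $1-5\tau\ge\frac12$. Together with (17), this yields

$$\int_\Omega\pi\,(\varphi-\varphi\circ S_i)_+^2\le2(2+4e)\,\mathcal I\le142\,\mathcal E.$$

Now apply Minkowski's inequality to $\varphi\le\varphi\circ S_i+(\varphi-\varphi\circ S_i)_+$ on $\Omega\times\{1,\dots,n\}$, with weight $w_i\pi/n$. By (21),

$$\sqrt{1+\eta/(2n)}\;\|\varphi\|_\pi\le\|\varphi\|_\pi+17\sqrt{\mathcal E}.$$

Hence

$$\mathcal E\ge\Big(\frac\eta{102n}\Big)^2\|\varphi\|_\pi^2\ge\frac{\|\varphi\|_\pi^2}{q^2P^9}.$$

For signed $\varphi$ we have $|\langle\varphi,\mathcal K\varphi\rangle_\pi|\le\langle|\varphi|,\mathcal K|\varphi|\rangle_\pi$. Therefore $\|\mathcal K\|\le1-q^{-2}P^{-9}$ and $\|\mathcal K^{K_0}\|\le e^{-P^3}$.

*Step 5: the two ways to fail.* On the event that step $t=0$ is not cut, the new position has a subprobability density $\psi\le e\pi/v$. Hence $\|\psi/\pi\|_\pi^2\le e/v$.

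The walk stays in the $B$-ball $\mathcal B$ of radius $K_0+1$ about $x_k$. By (10), $\ln(K_0+1)\le2P$, so $\mathcal B$ has volume at most $e^{P^2}v$. On $\Omega$ we have $\pi\le e^{P^3/64}$. The probability that the walk uses up its steps is therefore

$$\big\langle\psi/\pi,\ \mathcal K^{K_0}\mathbf 1_{\mathcal B\cap\Omega}\big\rangle_\pi\le\sqrt{e/v}\;e^{-P^3}\sqrt{e^{P^3/64+P^2}v}\le e^{-P^2}.$$

Detailed balance preserves the bound $e\pi/v$ on the density at every step, and killing only lowers the density. The probability of ever landing where $V>1/64$ is thus at most

$$(K_0+1)\,e^{1-P^3/64+P^2}\le e^{-P^2}.$$

These bounds hold conditionally on the preceding walks. Summing over at most $P^2$ walks gives $2P^2e^{-P^2}\le e^{-P}$. ∎

## Appendix F: Proof of Theorem 1

If $s$ attains $\mathcal D(x,m)$ and $R(x,s)\le m(s)$, then (4) gives $F(x)-F(x+s)\ge\frac12\mathcal D(x,m)$. This applies with $m=\hat m_k\le L\|\cdot\|^2$ at accepted iterations and with $m=L\|\cdot\|^2$ at rejected ones. The stated decrease per iteration follows.

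By (5), $m_k\le(1+\zeta)\omega$, so $\hat m_k\le\sigma\omega$. Lemma 1 shows that every accepted iteration satisfies

$$F(x_k)-F(x_{k+1})\ge\frac{\mathcal D(x_k,\omega)}{2\sigma}. \tag{22}$$

By Lemma 3, at least $K-M$ of the first $K$ iterations are accepted. Summing (22) over them proves the first part.

Under (7), the right side of (22) is at least $(F(x_k)-F^*)/(\sigma\kappa)$. Accepted iterations therefore contract the gap by the factor $1-1/(\sigma\kappa)$, and rejected ones do not increase it. This proves the second part.

The same inequality shows that the gaps at accepted iterations sum to at most $\sigma\kappa\Delta$. The gaps at rejected iterations sum to at most $M\Delta$. Dividing by $K$ proves the third part. ∎

## Appendix G: Proof of Theorem 2

Each walk uses at most $K_0+P+3$ evaluations, which gives the stated cost.

Suppose that $\ell_k<F^*$. If $F(x_k)-F^*<\delta_k/2$, then $\ell_k+\delta_k/2<F^*$, so either outcome of Algorithm 3 preserves the lower bound. Otherwise Lemma 5 applies, and $\ell_{k+1}=\ell_k$ except with probability $e^{-P}$. Thus, with probability at least $1-Ke^{-P}$, we have $\ell_k<F^*$ for all $k\le K+1$. We work on this event.

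Consider the potential $q\ln\delta_k+\Phi(x_k)$. If Algorithm 3 returns $z$, concavity of the logarithm shows that the potential changes by at most $E(z)\le-1/64$. If it fails, the potential drops by $q\ln2$. Hence

$$q\ln\frac{\delta_k}{\delta_1}\le\Phi(x_1)-\Phi(x_k)-\frac{k-1}{64}. \tag{23}$$

For $x_k\ne x_1$, the point $w=x_1+r(x_1-x_k)/\|x_1-x_k\|$ lies in $\mathcal C$. By (B3), the derivative of $t\mapsto\Phi(x_k+t(w-x_k))$ is at most $\vartheta/(1-t)$. Integrating up to $x_1$ gives

$$\Phi(x_1)-\Phi(x_k)\le\vartheta\ln\big(1+\|x_k-x_1\|/r\big).$$

The case $r=\infty$ follows by taking a limit.

Let $D=1+\max_{k\le K+1}\|x_k-x_1\|/r$. Since $\vartheta/q\le1/2$, (23) yields

$$\delta_k\le\sqrt D\,\delta_1\,e^{-(k-1)/(64q)},\qquad k\le K+1. \tag{24}$$

Each new iterate lies in $\mathcal R_{1/3}$, so $\|x_{k+1}-x_k\|\le\frac13\sqrt{\delta_k/(q\lambda)}$. Also $\sum_{k\ge0}e^{-k/(128q)}\le129q$. Summing the step lengths and using $D^{1/4}\le\sqrt D$, we obtain

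$$D\le1+43\sqrt D\,\sqrt{q\delta_1/(\lambda r^2)}.$$

Therefore $\sqrt D\le1+43\sqrt{q\delta_1/(\lambda r^2)}$. Substituting this into (24) and using $F(x_{K+1})-F^*<\delta_{K+1}$ completes the proof. ∎
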